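\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\title{A Short Proof of Maximin Fairness for Three Agents under Cost Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the existence of \emph{maximin fair share} (MMS) allocations of indivisible goods under \emph{cost utilities}, where valuations are additive and every agent values each good either at its cost or at zero. Botan, Ritossa, Suzuki and Walsh proved that three such agents always have a Pareto efficient MMS allocation.

We prove their theorem in a few lines. We compare the maximin partitions of two of the agents bundle by bundle, splice them in favour of the agent who wins two of the three comparisons, and let the third agent choose first. The third agent may have any non-negative additive valuation. The same argument handles any number of additive agents, provided that all but one have cost utilities with at most two distinct approval sets. We also shorten the proof of Botan et al.\ for any number of agents with cost utilities and laminar approval sets.
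\end{abstract}

\section{Introduction}

When indivisible goods are shared among $n$ agents, a natural benchmark for each agent is what she could secure by splitting the goods into $n$ bundles and choosing last. This is her \emph{maximin fair share}, a notion due to Budish~\cite{B11}. An \emph{MMS allocation} meets this benchmark for everyone at once. Two agents with additive valuations can always reach one by cut-and-choose, but three agents may have none~\cite{KPW18,FST21}.

Botan, Ritossa, Suzuki and Walsh~\cite{BRSW24} showed that the three-agent obstruction disappears under \emph{cost utilities}, where all agents who want a good agree on its value. In this paper we give a simpler proof of their theorem, which also shows that such agreement is needed between only two of the three agents.

\paragraph{Related Work.}
Cost utilities have been studied under other names, in connection with egalitarian welfare~\cite{BS06} and with relaxations of envy-freeness~\cite{ARS22}. Other domains in which MMS allocations exist include binary~\cite{BL16}, ternary~\cite{AMNS17} and personalised bivalued~\cite{Z26} valuations, and additive valuations in which each good is wanted by at most two agents~\cite{CM25}. None of these domains contains all three-agent instances with cost utilities.

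The closest work is~\cite{BRSW24}, which has the only earlier proof of the three-agent theorem that we know of. That proof first uses a lemma to remove the goods wanted by a single agent. It then introduces an auxiliary two-agent maximin share for each pair of agents, and selects a divider by comparing three sums of shares. A second lemma finds two bundles of the divider's partition on which the other two agents lose little. These bundles are topped up with goods that the divider does not want, and the auxiliary shares are used to balance the losses against the gains.

We borrow two ideas. The first is to keep one agent's partition on the goods she wants and use another partition elsewhere. This operation, which we call \emph{splicing}, is explicit in the treatment of laminar approvals in~\cite[Lemma~3]{BRSW24}. The second is to let an exceptional agent choose first, as in the known proof that an MMS allocation exists when all additive agents but one are identical (see~\cite{BL16} and~\cite[Proposition~7]{FST21}). Instances with two types of agents and one exceptional agent have also been treated recently for a different fairness notion, the epistemic pairwise maximin share~\cite{EPMMS26}.

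\paragraph{Our Contribution.}
Our main observation is that a majority of three comparisons decides in whose favour to splice two maximin partitions. This replaces both lemmas of the original three-agent proof, as well as its auxiliary shares and the inequalities between them. We obtain a Pareto efficient MMS allocation for any three additive agents of whom two have cost utilities (Theorem~\ref{thm:three}).

The same count works for $n$ additive agents when $n-1$ of them have cost utilities with at most two distinct approval sets (Theorem~\ref{thm:types}). Finally, we reprove the other general existence theorem of~\cite{BRSW24}, for $n$ agents with cost utilities and laminar approvals (Theorem~\ref{thm:laminar}). There the key step remains theirs, and our contribution is a shorter induction. None of our proofs relies on an outside result.

\paragraph{Paper Outline.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:three} contains the whole proof of the three-agent theorem, and Sections~\ref{sec:types} and~\ref{sec:laminar} deal with more agents. Section~\ref{sec:concl} closes with an open question.

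\section{Preliminaries}\label{sec:prelims}

The agents are $N=\{1,\dots,n\}$, and $M$ is a finite set of goods.

\paragraph{Preferences.}
Throughout, every agent $i$ has a non-negative additive valuation $v_i$ on $M$. Her \emph{approval set} $A_i$ consists of the goods she values positively. A group of agents has \emph{cost utilities} if there is a non-negative additive function $c$ such that $v_i(X)=c(X\cap A_i)$ for every member $i$ of the group and every $X\subseteq M$.

\paragraph{Allocations.}
A \emph{partition} $\bs B=(B_1,\dots,B_n)$ is a list of $n$ disjoint, possibly empty, bundles with union $M$. We call it an \emph{allocation} when agent $i$ is to receive $B_i$.

\paragraph{Fairness and Efficiency.}
The maximin fair share of agent $i$ is
\[
\MMS_i=\max_{\bs B}\min_{1\le k\le n} v_i(B_k),
\]
and a partition attaining the maximum is a \emph{maximin partition} for $i$. Agent $i$ \emph{accepts} a bundle $X$ if $v_i(X)\ge \MMS_i$. An allocation is an \emph{MMS allocation} if everyone accepts her own bundle. It is \emph{Pareto efficient} if no other allocation is at least as good for every agent and strictly better for some agent.

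\section{Maximin Fair Share Guarantees}\label{sec:mms}

\subsection{MMS Allocations for Three Agents}\label{sec:three}

We first build a partition using only two of the agents.

\begin{lemma}\label{lem:majority}
Let $n=3$, and let agents $1$ and $2$ have cost utilities. There is a partition in which one of these two agents accepts all three bundles and the other accepts at least two.
\end{lemma}

\begin{proof}
Let $\bs S$ and $\bs T$ be maximin partitions for agents $1$ and $2$ respectively, and let $C=A_1\cap A_2$. Compare $c(S_k\cap C)$ with $c(T_k\cap C)$ for $k=1,2,3$. One side wins or ties at least twice, so by symmetry between the two agents we may assume that
\begin{equation}\label{eq:win}
c(S_k\cap C)\ge c(T_k\cap C)
\end{equation}
for at least two indices $k$. Let $\bs R$ be the partition that follows $\bs S$ inside $A_1$ and $\bs T$ outside it:
\begin{equation}\label{eq:splice}
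R_k=(S_k\cap A_1)\cup(T_k\setminus A_1).
\end{equation}
Agent $1$ accepts every $R_k$, since $v_1(R_k)=v_1(S_k)$. Agent $2$ accepts $R_k$ whenever~\eqref{eq:win} holds, since then
\begin{equation}\label{eq:gain}
v_2(R_k)=v_2(T_k)-c(T_k\cap C)+c(S_k\cap C)\ge v_2(T_k)\ge\MMS_2 .
\end{equation}
This proves the lemma.\qed
\end{proof}

The agents can now simply take turns.

\begin{theorem}\label{thm:three}
Three agents with cost utilities always have a Pareto efficient MMS allocation. This remains true if only agents $1$ and $2$ have cost utilities and agent $3$ has an arbitrary non-negative additive valuation.
\end{theorem}

\begin{proof}
Take the partition from Lemma~\ref{lem:majority}, where, say, agent $1$ accepts all three bundles. Agent $3$ takes her favourite bundle, which is worth at least $v_3(M)/3\ge\MMS_3$ to her. Agent $2$ accepts two bundles, so one of them is still available, and she takes it. Agent $1$ takes the last bundle. This is an MMS allocation.

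Among the finitely many MMS allocations, choose one with the largest sum of utilities. It is Pareto efficient, because a Pareto improvement would be an MMS allocation with a larger sum.\qed
\end{proof}

The first sentence of Theorem~\ref{thm:three} is Theorem~1 of~\cite{BRSW24}, whose proof is now complete. The final step is a standard observation, also made in~\cite{BRSW24}. It applies to every instance that has an MMS allocation, so in the proofs below we need only establish existence.

\subsection{MMS Allocations for Two Approval Sets}\label{sec:types}

To accommodate more agents of the same two types, we only have to change the number of comparisons that each side needs to win.

\begin{theorem}\label{thm:types}
Let $n\ge3$, and let agents $1,\dots,n-1$ have cost utilities with at most two distinct approval sets. For every non-negative additive valuation of agent $n$, there is a Pareto efficient MMS allocation.
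\end{theorem}

\begin{proof}
Split the first $n-1$ agents into non-empty groups $N_1$ and $N_2$, each consisting of identical agents, and number them so that $1\in N_1$ and $2\in N_2$. Define $\bs S$, $\bs T$ and $C$ as in Lemma~\ref{lem:majority}, now with $n$ bundles per partition. If~\eqref{eq:win} holds for at most $|N_2|$ indices, then the reverse inequality holds for at least $n-|N_2|=|N_1|+1$ indices. By symmetry between the groups, we may therefore assume that~\eqref{eq:win} holds for at least $|N_2|+1$ indices.

In the partition~\eqref{eq:splice}, the agents in $N_1$ accept every bundle. By~\eqref{eq:gain}, the agents in $N_2$ accept at least $|N_2|+1$ bundles. Agent $n$ takes her favourite, worth at least $v_n(M)/n\ge\MMS_n$ to her. The agents in $N_2$ then each take a bundle they accept, and the agents in $N_1$ take the rest.\qed
\end{proof}

\begin{remark}
The assumption of cost utilities cannot be dropped from Theorem~\ref{thm:types}. For every $n\ge4$, there are instances with only two distinct additive valuations and no MMS allocation~\cite[Section~3]{FST21}.
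\end{remark}

\subsection{MMS Allocations for Laminar Set Approvals}\label{sec:laminar}

Approvals are \emph{laminar} if any two approval sets are nested or disjoint. The next lemma uses the exchange-or-splice step of~\cite[Lemma~3]{BRSW24}. That proof passes to two auxiliary instances and tracks how the shares change. Ours keeps the instance and the shares fixed.

Number the agents so that $|A_1|\le\dots\le|A_n|$. For $i\le j$, we then have $A_i\subseteq A_j$ or $A_i\cap A_j=\emptyset$.

\begin{lemma}\label{lem:laminar}
Let $n$ agents have cost utilities and laminar approvals, and be numbered as above. For all $1\le i\le j\le n$, there is a partition $\bs B$ in which each agent $h<i$ accepts $B_h$, and agent $j$ accepts each of $B_i,\dots,B_n$.
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=1$, take a maximin partition for $j$. Now let $i<j$, and let $\bs S$ and $\bs T$ be partitions for the pairs $(i,i)$ and $(i,j)$ respectively. We construct one for $(i+1,j)$.

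If agent $i$ accepts some $T_k$ with $k\ge i$, exchanging $T_k$ and $T_i$ gives the required partition. Otherwise,
\[
v_i(T_k)<\MMS_i\le v_i(S_k)\qquad\text{for all }k\ge i,
\]
and we put $R_k=(S_k\cap A_i)\cup(T_k\setminus A_i)$ for $1\le k\le n$.

Each agent $h\le i$ accepts $R_h$. Indeed, if $A_h\subseteq A_i$, she values it as she does $S_h$. If not, then $h<i$ and $A_h\cap A_i=\emptyset$, so she values it as she does $T_h$.

Agent $j$ accepts $R_k$ for each $k>i$. Indeed, if $A_i\cap A_j=\emptyset$, then $v_j(R_k)=v_j(T_k)$. If $A_i\subseteq A_j$, then $v_j(R_k)=v_j(T_k)-v_i(T_k)+v_i(S_k)>v_j(T_k)$.\qed
\end{proof}

\begin{theorem}[Botan et al.~\cite{BRSW24}]\label{thm:laminar}
Any number of agents with cost utilities and laminar approvals have a Pareto efficient MMS allocation.
\end{theorem}

\begin{proof}
For $i=j=n$, the partition in Lemma~\ref{lem:laminar} is an MMS allocation.\qed
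\end{proof}

\section{Conclusion}\label{sec:concl}

The three-agent theorem for cost utilities follows from one majority argument, one splice of two partitions, and one round of picking. The argument never uses the approval set of the third agent, which is why her additive valuation can be arbitrary.

We have not settled whether MMS allocations exist under cost utilities for every number of agents. By Theorems~\ref{thm:types} and~\ref{thm:laminar}, a counterexample with four agents would need four distinct approval sets that do not form a laminar family.

\end{document}
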